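\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{mainresult}[theorem]{Main result}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{leftmargin=0.85cm,label=(\roman*)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}

\title{Beyond the kernel\\---\\On collective hallucinations and a sharp
accuracy-stability criterion for inverse problems with Gaussian noise}
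\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gottschling, Antun, Hansen and Adcock proved that a reconstruction map which
recovers two distinct images with nearly equal measurements is unstable and
hallucinates. We extend this theorem to two arbitrary families of images under
zero-mean Gaussian noise, and we prove a converse. The distance between two
measurements is replaced by a collective distance $\Delta_\sigma$ between the
families, where $\sigma$ is the noise level. This distance can be much smaller
than every pairwise distance. When one family is a single image, it is given by a
quadratic program. We show that (i) if $\Delta_\sigma$ is small, every accurate
method hallucinates with an explicit probability and is unstable at most noisy
measurements of some image, (ii) if $\Delta_\tau$ is large at a noise level
$\tau>\sqrt2\sigma$, both effects can be removed, (iii) the collective distance
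determines the pixelwise accuracy-stability trade-off on every bounded model class,
up to constant factors and a dimension-free noise term, (iv) both noise levels and
both leading coefficients in (i) and (ii) are optimal. In statistical terms, the
second moment method with the best prior locates the threshold of every Gaussian
detection problem to within a factor $\sqrt2$. The converse is proved by passing
to complex measurements and using subharmonicity.
\end{abstract}

\paragraph*{Keywords} Inverse problems, hallucinations, instability, Gaussian
noise, second moment method, Segal--Bargmann transform

\paragraph*{Mathematics Subject Classification (2020):} 65J22, 94A08, 62C20, 60G15

\section{Introduction}

Learned methods for image reconstruction can react strongly to small changes in
their input \cite{Antun}, and they can insert plausible structures that are absent
from the object being imaged \cite{Bhadra}. Some of these failures can be cured by
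better training. Others are forced by the measurement process on every method that
reaches a given accuracy. To know which improvements are possible, one needs a
criterion that separates the two cases.

\subsection{The two-image theorem}

The central result of Gottschling, Antun, Hansen and Adcock
\cite[Thm.~4.5]{GAHA} gives a sufficient condition for forced failure. Suppose that
a continuous map $\Psi$ recovers images $x$ and $x'$ from $Ax$ and $Ax'$ with error
below $\eta$, and that $A(x-x')$ has norm at most $\eta$. Then the local Lipschitz
constant of $\Psi$ near $Ax$ is at least
\begin{equation}\label{eq:old}
 (\|x-x'\|-2\eta)/\eta ,
\end{equation}
and a small perturbation of $Ax$ makes $\Psi$ return the false detail $x'-x$. By
\cite[Thms.~4.6 and 4.7]{GAHA}, random noise has the same effect with positive
probability, and with high probability if it is Gaussian with a suitably chosen
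mean.

Two questions remain. The first is how often these failures occur for the noise
met in practice, which has mean zero and a variance fixed by the instrument. The
second is whether a problem without close pairs is safe.

\subsection{This paper: a criterion with a converse}

The answer to the second question is no. A method is normally expected to recover
any one of a large number of details, such as a lesion at an unknown position. Each
detail may produce a signal of many standard deviations, and pure noise may
nevertheless resemble one of them. A method that recovers all these details must
then report one on an image that has none.

We identify the quantity that governs this effect. It gives a version of
\eqref{eq:old} for families of images, with explicit probabilities under zero-mean
noise. Our main contribution is the converse: apart from a factor $\sqrt2$ in the
noise level, nothing else forces a method to confuse two families of images. No
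structure is assumed of the families or of the forward operator.

\section{Overview of the paper}

\subsection{Problem outline}

We wish to recover $x\in\R^N$ from
\begin{equation}\label{eq:problem}
 y=Ax+E,\qquad A\in\R^{m\times N},\qquad E\sim\mathcal N(0,\sigma^2 I),\quad\sigma>0 .
\end{equation}
Images carry an arbitrary norm $\|\cdot\|$, and measurements carry the Euclidean
norm $|\cdot|$. Complex data are covered by separating real and imaginary parts,
and correlated noise by whitening. A \emph{reconstruction map} is any Borel map
$\Psi\colon\R^m\to\R^N$.

The general criterion is given in Definition \ref{def:delta}. It takes its simplest
form for one detail-free image $x$ and a family of images $x'_1,\dots,x'_K$ that
contain details. With $t_j=A(x_j'-x)$, the \emph{collective distance} at noise
level $\sigma$ is then given by
\begin{equation}\label{eq:qp}
 \Delta_\sigma^2=\sigma^2\log\ \min_{\mu}\ \sum_{j,k=1}^K\mu_j\mu_k
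 \exp\Big(\frac{\langle t_j,t_k\rangle}{\sigma^2}\Big),
\end{equation}
where $\mu$ ranges over probability vectors. For $K=1$ we have
$\Delta_\sigma=|A(x_1'-x)|$, which is the quantity used in \cite{GAHA}.

\subsection{Summary of main results}

The following statements are informal. Precise versions are in \S\ref{s:main}.

\begin{mainresult}[Overperformance on a family implies hallucinations and
instabilities -- Theorem \ref{thm:forward}]
Suppose that $\Psi$ recovers each image with a detail with probability at least
$p$. Then it hallucinates on the detail-free image with probability at least
$p^2\exp(-\Delta_\sigma^2/\sigma^2)$. For most noisy measurements of that image, a
perturbation of norm $\sqrt2\Delta_\sigma+O(\sigma)$ produces a hallucination.
\end{mainresult}

One can have $\Delta_\sigma=O(\sigma)$ although every detail has measurements of
norm $\sigma m^{1/4}$, and this exponent is the largest possible (Proposition
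\ref{prop:far}). The resulting bound on the local Lipschitz constant then exceeds
every two-image bound by a factor of order $m^{1/4}$.

\begin{mainresult}[There is no other obstruction -- Theorems \ref{thm:key} and
\ref{thm:converse}]
Let $\tau=c\sigma$ with $c>\sqrt2$ fixed, and suppose that $\Delta_\tau\gg\sigma$.
Then every method can be modified so that it keeps its performance on the images
with details and does not hallucinate on the detail-free image, even under
perturbations of norm proportional to $\Delta_\tau$. The modification fails with
probability exponentially small in $\Delta_\tau^2/\sigma^2$.
\end{mainresult}

\begin{mainresult}[The trade-off on a whole model class -- Theorem
\ref{thm:class}]
If an $L$-Lipschitz map has pixelwise error $\eta$ on a model class, then no pixel
separates two subfamilies by more than $2\eta+\sqrt2L\Delta_\sigma$. If no pixel
separates two subfamilies by more than $2\eta+L\Delta_{2\sigma}$, then some
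$3L$-Lipschitz map has pixelwise error at most $2\eta+16L\sigma$.
\end{mainresult}

\begin{mainresult}[The criterion is sharp -- Theorem \ref{thm:sharp}]
The noise level $\sigma$ in the first result cannot be raised, and the level
$\sqrt2\sigma$ in the second cannot be lowered. The leading coefficients in the
perturbation sizes are optimal in both results.
\end{mainresult}

\subsection{Related work}

\subsubsection{Limits of reconstruction maps}

The closest successor to \cite{GAHA} is the work of Iagaru, Gottschling, Hansen and
Garnier \cite{Iagaru}. It gives necessary and sufficient conditions for a consistent
decoder to transfer one prescribed detail under bounded noise. Kernel sizes, which
determine the best worst-case error and the best average error for a given prior
within a factor of two, are studied in \cite{GCAH}. No stability constraint is
imposed there. Ohayon, Michaeli and Elad \cite{Ohayon} bound the Lipschitz constant
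from below for deterministic maps of high perceptual quality. These works do not
give two-sided bounds on the probability of a hallucination, or on the perturbation
needed to cause one, under Gaussian noise.

\subsubsection{Detection and the second moment method}

The tools behind Theorem \ref{thm:forward} are classical. Part (i) is the $\chi^2$,
or second moment, method of Le Cam and Ingster \cite{IS}. The passage from a small
error probability to adversarial perturbations uses concentration of measure, as in
\cite{MDM} for classifiers.

Whether the second moment bound is accurate has been examined for many particular
signal classes, including sparse vectors \cite{IS,DJ}, combinatorial families
\cite{ABDL} and convex cones \cite{WWG}. A gap of $\sqrt2$ appears in several spiked
models \cite{Banks,PWB}. The same ratio separates the $L^2$ threshold from the
nondegeneracy threshold in Kahane's multiplicative chaos \cite{Kahane}. Shamov
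\cite{Shamov} relates such chaos to random shifts of a Gaussian measure and studies
necessary conditions on the covariance kernel, a qualitative relative of our
converse. To our knowledge, the lower bound in Theorem \ref{thm:key}, which holds
for arbitrary families, is new, as are its consequences in Theorems
\ref{thm:converse} and \ref{thm:class}. Its proof combines a duality argument in the
tradition of \cite{Barankin,PW} with the Segal--Bargmann transform \cite{Bargmann}.
The examples that show sharpness are variants of the sparse signals in \cite{IS,DJ}.

\section{Preliminaries}

We write $L(\Psi)$ for the Lipschitz constant of $\Psi$ and, following \cite{GAHA},
\[
 L^\eps(\Psi,y)=\sup_{0<|e|\le\eps}\frac{\|\Psi(y+e)-\Psi(y)\|}{|e|}.
\]
The letters $G,G'$ denote independent standard Gaussian vectors in $\R^m$, and
$E=\sigma G$. For $0<\alpha\le1$ let $r_\alpha=\sigma\sqrt{2\log(1/\alpha)}$.

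We use Gaussian concentration in the following form
\cite[Thms.~3.20, 5.5 and 5.6]{BLM}. In any dimension, if $h$ is $1$-Lipschitz and
$\xi=h(\sigma G)-\EE h(\sigma G)$, then
\begin{equation}\label{eq:conc}
 \EE\xi^2\le\sigma^2,\qquad \EE e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2},\qquad
 \PP(\xi\ge u)\le e^{-u^2/(2\sigma^2)}\qquad(\lambda\in\R,\ u\ge0).
\end{equation}

Throughout, $\cX,\cX'\subset\R^N$ are nonempty families of images, and
\[
 d=\inf\{|A(x-x')|:x\in\cX,\ x'\in\cX'\}.
\]
At a given noise level $\tau>0$, let $q_x$ be the density of $Ax+\tau G$. For a
finitely supported probability measure $\mu$ on $\R^N$, let
$q_\mu=\sum_x\mu(\{x\})q_x$.

\begin{definition}[Energy and collective distance]\label{def:delta}
The \emph{energy} and the \emph{collective distance} of $(\cX,\cX')$ at noise level
$\tau$ are
\[
 I_\tau(\cX,\cX')=\inf_{\nu,\mu}\int_{\R^m}\frac{q_\mu^2}{q_\nu}\,dy,
 \qquad \Delta_\tau(\cX,\cX')=\tau\sqrt{\log I_\tau(\cX,\cX')},
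\]
where $\nu$ and $\mu$ range over finitely supported probability measures on $\cX$
and $\cX'$, respectively.
\end{definition}

We omit the families when they are clear. The Cauchy--Schwarz inequality gives
$I_\tau\ge1$, and completing the square gives
\begin{equation}\label{eq:gram}
 \int\frac{q_{x'}q_{x''}}{q_x}\,dy
 =\exp\Big(\frac{\langle A(x'-x),A(x''-x)\rangle}{\tau^2}\Big).
\end{equation}
Hence $0\le\Delta_\tau\le d$, and \eqref{eq:qp} is the case $\cX=\{x\}$.

\begin{definition}[Margin]
The \emph{margin} of $(\cX,\cX')$ is
\[
 W_\sigma=\sup_h\Big\{\inf_{x'\in\cX'}\EE h(Ax'+E)-\sup_{x\in\cX}\EE h(Ax+E)\Big\},
\]
where $h$ ranges over the $1$-Lipschitz functions $\R^m\to\R$.
\end{definition}

The margin is a version for families of the Gaussian-smoothed Wasserstein distance
\cite{GG}.

\section{Main results}\label{s:main}

All proofs are given in \S\ref{s:proofs}. Theorems
\ref{thm:forward}, \ref{thm:key}, \ref{thm:converse} and \ref{thm:class} do not use
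the linearity of $A$. They hold for any forward map if $A(x-x')$ is read as
$A(x)-A(x')$.

\subsection{Overperformance on a family implies hallucinations and instabilities}

As in \cite{GAHA}, we allow the outputs on $\cX'$ to lie near a third set $\cX''$.
The choice $\cX''=\cX'$ describes overperformance, and other choices describe
inconsistent performance.

\begin{theorem}\label{thm:forward}
Let $\cX''\subset\R^N$ be nonempty, let $\rho=\dist(\cX,\cX'')>2\eta\ge0$, and let
$\delta_\sigma=\min\{d,\sqrt2\Delta_\sigma\}$. Let $\Psi$ be a reconstruction map,
put $H=\{y:\dist(\Psi(y),\cX'')\le\eta\}$, and suppose that
\begin{equation}\label{eq:acc}
 \PP(Ax'+E\in H)\ge p>0\qquad\text{for all }x'\in\cX'.
\end{equation}
\begin{enumerate}
\item \emph{($\Psi$ hallucinates under zero-mean noise).}
\[
 \sup_{x\in\cX}\PP(Ax+E\in H)\ge
 \max\Big\{p^2e^{-\Delta_\sigma^2/\sigma^2},\ p-\tfrac12\sqrt{I_\sigma-1}\Big\}.
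\]
\item \emph{(Most measurements are close to a hallucination).} For every
$\delta>\delta_\sigma$ there is an $x\in\cX$ with the following property. Let
$0<\alpha<1$ and $\eps=\delta+r_p+r_\alpha$. With probability at least $1-\alpha$,
there is an $e$ with $|e|\le\eps$ and $Ax+E+e\in H$.
\item \emph{($\Psi$ is unstable at most measurements).} If the image $x$ in (ii)
satisfies $\PP(\|\Psi(Ax+E)-x\|\le\eta)\ge1-\beta$, then
\[
 L^\eps(\Psi,Ax+E)\ge\frac{\rho-2\eta}{\eps}
\]
with probability at least $1-\alpha-\beta$.
\end{enumerate}
\end{theorem}

No continuity is required of $\Psi$, and no constant depends on the dimension. The
noise has norm about $\sigma\sqrt m$. So when $\Delta_\sigma=O(\sigma)$, the
perturbation in (ii) is smaller than the noise by a factor of order $\sqrt m$.

\begin{remark}[Relation to the two-image theorem]
Take $\cX=\{x\}$, $\cX'=\{x'\}$ and $\cX''=\{x''\}$. Under the hypotheses of
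\cite[Thm.~4.5]{GAHA}, continuity allows $p\to1$ and $\beta\to0$ as $\sigma\to0$,
while $\delta_\sigma=|A(x-x')|$. Thus, for the Euclidean measurement norm,
\eqref{eq:old} is the limiting case of (iii).

For fixed $\sigma$, some accuracy on noisy inputs has to be assumed. If $Ax\ne Ax'$
and $w$ is small, the map $y\mapsto x+(1-|y-Ax'|/w)_+(x'-x)$ is exact on both
noiseless inputs, but its probability of hallucinating on $x$ tends to zero with $w$.
\end{remark}

\subsection{There is no other obstruction}

The proofs of Theorem \ref{thm:forward} and Theorem \ref{thm:converse}(i) show that,
at fixed confidence levels, the largest perturbation that a method can withstand
is $W_\sigma$ up to an additive $O(\sigma)$. The next theorem is the core of the
paper. It bounds this margin on both sides by the collective distance.

\begin{theorem}\label{thm:key}
Let $\tau>\sqrt2\sigma$, and put
\begin{equation}\label{eq:g}
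 b=\sqrt{\tau^2-2\sigma^2},\qquad
 g=\sqrt{1-\frac{2\sigma^2}{\tau^2}}\;\Delta_\tau-b-\sigma .
\end{equation}
Then, for all nonempty families $\cX$ and $\cX'$,
\begin{equation}\label{eq:key}
 g\le W_\sigma\le\min\{d,\sqrt2\Delta_\sigma\}.
\end{equation}
Moreover, there is a $1$-Lipschitz $h\colon\R^m\to\R$ such that
\begin{equation}\label{eq:h}
 \EE h(Ax+E)\le0\quad(x\in\cX),\qquad \EE h(Ax'+E)\ge g\quad(x'\in\cX').
\end{equation}
\end{theorem}

The function $h$ can be used to switch between a method designed for $\cX$ and a
method designed for $\cX'$.

\begin{theorem}\label{thm:converse}
Let $\tau,b,g$ be as in Theorem \ref{thm:key}, and let $0<\alpha<1$.
\begin{enumerate}
\item \emph{(Hallucinations and instabilities can be removed).} Suppose that
$\eps,\eps'\ge0$ and $w>0$ satisfy $\eps+\eps'+w+2r_\alpha\le g$. For any two
reconstruction maps $\Phi,\Phi'$ there is a reconstruction map $\Psi$ such that
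\begin{align*}
 \PP\big(\Psi=\Phi\text{ on the ball of radius $\eps$ about }Ax+E\big)
 &\ge1-\alpha &&(x\in\cX),\\
 \PP\big(\Psi=\Phi'\text{ on the ball of radius $\eps'$ about }Ax'+E\big)
 &\ge1-\alpha &&(x'\in\cX'),
\end{align*}
and $L(\Psi)\le\max\{L(\Phi),L(\Phi')\}+w^{-1}\sup_y\|\Phi(y)-\Phi'(y)\|$.
\item \emph{(A small energy already gives an advantage).} Suppose that
$\log I_\tau\ge\kappa$, where $0<\kappa\le1$. Then there is a Borel function
$\chi\colon\R^m\to[0,1]$ such that
\[
 \inf_{x'\in\cX'}\EE\chi(Ax'+E)-\sup_{x\in\cX}\EE\chi(Ax+E)\ge c,
\]
where $c>0$ depends only on $\kappa$ and $\tau/\sigma$.
\item \emph{(An explicit rule).} Let $\cX=\{x\}$ and $\cX'=\{x_1',\dots,x_K'\}$, let
$t_j=A(x_j'-x)$, and let $\mu$ solve the quadratic program in \eqref{eq:qp} at noise
level $\tau$. Define
\[
 R(y)=\frac1{I_\tau}\sum_{j,k}\mu_j\mu_k\exp\Big(
 \frac{\langle t_j+t_k,y-Ax\rangle}{\tau^2}
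 +\frac{2b^2\langle t_j,t_k\rangle-\sigma^2|t_j-t_k|^2}{2\tau^4}\Big).
\]
If $g\ge r_\alpha+b\sqrt{\log(1+1/\alpha)}$, then the event $R(y)\ge1/\alpha$ has
probability at most $\alpha$ for $y=Ax+E$, and probability at least $1-\alpha$ for
$y=Ax_j'+E$, for every $j$.
\end{enumerate}
\end{theorem}

For example, let $\cX=\{x\}$ and $\Phi\equiv x$, and let $\Phi'$ be a trained network
that recovers the images in $\cX'$. Take $\tau=2\sigma$ and
$\eps=\eps'=w=r_\alpha=g/5$, assuming that $g>0$. The modified network returns $x$
on noisy measurements of $x$, even after a perturbation of norm $g/5$, except with
probability
\[
 \alpha=\exp\Big(-\frac{g^2}{50\sigma^2}\Big),\qquad
 g=\frac{\Delta_{2\sigma}}{\sqrt2}-(1+\sqrt2)\sigma .
\]
Its success probability on $\cX'$ drops by at most $\alpha$. This is the
counterpart of the lower bound $p^2\exp(-\Delta_\sigma^2/\sigma^2)$ in Theorem
\ref{thm:forward}(i).

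Part (ii) is the counterpart of the other bound in Theorem \ref{thm:forward}(i). If
$I_\sigma\to1$ along a sequence of problems, every method reports details that are
absent at least as often, asymptotically, as it is guaranteed to report those that
are present. If $I_\tau$ stays away from $1$, a randomized switch does strictly
better.

\subsection{The accuracy-stability trade-off on a whole model class}

Theorem \ref{thm:converse} combines two given methods. We can also construct a
method for an entire model class $\cM_1$. In this subsection the image norm is the
$\ell^\infty$-norm, and the \emph{pixelwise error} of $\Psi$ is
\[
 \operatorname{err}(\Psi)=\sup_{x\in\cM_1}\max_{1\le i\le N}\EE|\Psi_i(Ax+E)-x_i| .
\]
We say that $\cM_1$ satisfies condition $C(\tau,L,\eta)$ if
\begin{equation}\label{eq:C}
 \inf_{x'\in\cX'}x'_i-\sup_{x\in\cX}x_i\le2\eta+L\,\Delta_\tau(\cX,\cX')
\end{equation}
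for all $i$ and all nonempty $\cX,\cX'\subset\cM_1$.

\begin{theorem}\label{thm:class}
Let $\cM_1\subset\R^N$ be nonempty and bounded, and let $L>0$ and $\eta\ge0$.
\begin{enumerate}
\item \emph{(Necessity).} If some $\Psi$ satisfies $L(\Psi)\le L$ and
$\operatorname{err}(\Psi)\le\eta$, then $C(\sigma,\sqrt2L,\eta)$ holds.
\item \emph{(Sufficiency).} If $C(2\sigma,L,\eta)$ holds, then some $\Psi$ satisfies
$L(\Psi)\le3L$ and $\operatorname{err}(\Psi)\le2\eta+16L\sigma$.
\end{enumerate}
\end{theorem}

Restricted to single images, \eqref{eq:C} is the two-image condition
$\|x-x'\|\le2\eta+L|A(x-x')|$. That condition cannot replace \eqref{eq:C} in (ii), as
we show after Proposition \ref{prop:far}.

\subsection{The criterion is sharp}

We first quantify how far the collective distance can fall below the pairwise one.

\begin{proposition}\label{prop:far}
Let $\cX=\{x\}$.
\begin{enumerate}
\item $I_\sigma\ge1+d^4/(2m\sigma^4)$. If $\cX'$ has $K$ elements, then also
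$\Delta_\sigma^2\ge d^2-\sigma^2\log K$.
\item If $A(\cX'-x)=\{\pm d/\sqrt m\}^m$, then $I_\sigma\le\exp(d^4/(2m\sigma^4))$.
\end{enumerate}
\end{proposition}

Families as in (ii) exist for every $A$ of rank $m$. If $d=o(\sigma m^{1/4})$, every
method that recovers them with probability $p$ hallucinates with probability at
least $p-o(1)$. Yet any one of these details can be told from its absence with error
probability at most $\exp(-d^2/(8\sigma^2))$.

For a concrete case, let $A\colon\R^{m+1}\to\R^m$ delete the last coordinate, let
$d=\sigma m^{1/4}$, and let $\cM_1$ consist of $0$ and the images $(t,d)$ with
$t\in\{\pm d/\sqrt m\}^m$. The two-image condition holds with $L=1$ and $\eta=0$. For
the uniform measure $\mu$ on the nonzero images, the proof of (ii) gives
$\int q_\mu^2/q_0\le e^{1/2}$, whence $\int\min\{q_0,q_\mu\}\ge1/2$. Considering the
last pixel, we find that every $\Psi$ has
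$\operatorname{err}(\Psi)\ge\sigma m^{1/4}/4$.

Finally, neither the noise levels nor the leading coefficients in \eqref{eq:key} can
be improved.

\begin{theorem}\label{thm:sharp}
Fix $\sigma>0$. In each of the following cases there is a sequence of pairs of
finite families, in growing dimension, with the stated properties.
\begin{enumerate}
\item \emph{(The level $\sqrt2\sigma$ cannot be lowered).} Given
$0<\tau<\sqrt2\sigma$: we have $\cX=\{x\}$ and $\Delta_\tau\to\infty$, but
\eqref{eq:acc} implies $\PP(Ax+E\in H)\ge p-o(1)$ for every $\Psi$.
\item \emph{(The lower coefficient is optimal).} Given $\tau>\sqrt2\sigma$: we have
$\Delta_\tau\to\infty$ and $W_\sigma/\Delta_\tau\to\sqrt{1-2\sigma^2/\tau^2}$.
\item \emph{(The level $\sigma$ cannot be raised).} Given $\tau>\sigma$: we have
$\Delta_\tau\to0$, but $W_\sigma\to\infty$.
\item \emph{(The upper coefficient is optimal).} We have $W_\sigma\to\infty$ and
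$W_\sigma/\Delta_\sigma\to\sqrt2$.
\end{enumerate}
\end{theorem}

\section{Proofs of the main results}\label{s:proofs}

\subsection{Proof of Theorem \ref{thm:key}}

We begin with a dual description of the energy.

\begin{lemma}\label{lem:dual}
For every $\tau>0$ there is a Borel function $f\colon\R^m\to\R$ such that
\begin{equation}\label{eq:dual}
 \EE f(Ax+\tau G)^2\le1\quad(x\in\cX),\qquad
 \EE f(Ax'+\tau G)\ge\sqrt{I_\tau}\quad(x'\in\cX').
\end{equation}
If the families are finite, one can take $f=I_\tau^{-1/2}q_\mu/q_\nu$ for any
minimizing pair $(\nu,\mu)$.
\end{lemma}

\begin{proof}
Suppose first that both families are finite, and let $J(\nu,\mu)=\int q_\mu^2/q_\nu$.
There is a constant $C$ such that, for all $\nu$ and $\mu$,
\[
 \frac{q_\mu(y)}{q_\nu(y)}\le\frac{\max_{x'\in\cX'}q_{x'}(y)}{\min_{x\in\cX}q_x(y)}
 \le Ce^{C|y|}.
\]
By dominated convergence, $J$ is continuous on the product of the two simplices and
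can be differentiated under the integral along line segments. Let $(\nu,\mu)$ be a
minimizer, and put $\ell=q_\mu/q_\nu$. Moving $\mu$ towards the point mass at $x'$,
or $\nu$ towards the point mass at $x$, gives
\[
 2\int\ell\,(q_{x'}-q_\mu)\ge0,\qquad-\int\ell^2(q_x-q_\nu)\ge0 .
\]
Since $\int\ell q_\mu=\int\ell^2q_\nu=I_\tau$, the function $\ell/\sqrt{I_\tau}$
satisfies \eqref{eq:dual}.

In general, fix $x_0\in\cX$. Take finite subfamilies of $\cX$ and $\cX'$, the first
containing $x_0$. Consider the set of $f\in L^2(q_{x_0})$ that satisfy
\eqref{eq:dual} on these subfamilies, with the constant $I_\tau(\cX,\cX')$. This set
is nonempty, because passing to subfamilies does not decrease the energy. It is
convex and bounded. It is closed by Fatou's lemma and because
$q_{x'}/q_{x_0}\in L^2(q_{x_0})$. These sets are therefore weakly compact and have
the finite intersection property. Any $f$ in their intersection satisfies
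\eqref{eq:dual}.
\end{proof}

The lemma gives no bound on the variance of $f$ on $\cX'$, so the large mean there
could come from a very rare event. We avoid this difficulty by passing to an entire
function, for which a large value at a point forces a large mean of the
\emph{logarithm} around that point.

Let $Z$ be a standard complex Gaussian vector in $\C^m$, with density
$\pi^{-m}e^{-|z|^2}$, independent of $G$ and $G'$. For $f$ as in Lemma
\ref{lem:dual}, define
\[
 F(z)=(2\pi\tau^2)^{-m/2}\int_{\R^m}f(y)
 \exp\Big(-\frac1{2\tau^2}\sum_{j=1}^m(z_j-y_j)^2\Big)dy,\qquad z\in\C^m .
\]
Since $f\in L^2(q_{x_0})$ for $x_0\in\cX$, the function $F$ is entire, and
$F(t)=\EE f(t+\tau G)$ for real $t$. The Segal--Bargmann isometry \cite{Bargmann}
states that
\begin{equation}\label{eq:SB}
 \EE|F(t+\tau Z)|^2=\EE f(t+\tau G)^2
\end{equation}
for each $t\in\R^m$ at which the right side is finite. (For $t=0$ and $\tau=1$, the
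transform sends the Hermite polynomial $\mathrm{He}_{\mathbf n}$ to the monomial
$z^{\mathbf n}$. Both systems are orthogonal, with squared norms $\mathbf n!$.) We
also need the standard pointwise bound
\begin{equation}\label{eq:point}
 |F(z)|^2\le e^{|z-w|^2/b^2}Q(w)\quad(z,w\in\C^m),\qquad
 \text{where }Q(w)=\EE|F(w+bZ)|^2\in[0,\infty].
\end{equation}
To see this, write $F(w+b\zeta)=\sum_{\mathbf n}a_{\mathbf n}\zeta^{\mathbf n}$. Then
$Q(w)=\sum_{\mathbf n}\mathbf n!\,|a_{\mathbf n}|^2$, and \eqref{eq:point} follows
from the Cauchy--Schwarz inequality.

\begin{proof}[Proof of Theorem \ref{thm:key}]
We first construct $h$, which proves the lower bound. Put $V=\sigma G+\ii\sigma G'$.
This vector has the law of $\sqrt2\sigma Z$. Since $2\sigma^2+b^2=\tau^2$, the sum
$V+bZ$ has the law of $\tau Z$. By \eqref{eq:SB} and \eqref{eq:dual},
\begin{equation}\label{eq:Qnull}
 \EE Q(Ax+V)\le1\qquad(x\in\cX).
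\end{equation}
On $\C^m$, define
\[
 U(z)=\max\{\log|F(z)|^2,-1\},\qquad
 v(w)=\sup_{z\in\C^m}\Big\{b\sqrt{U(z)_+}-|z-w|\Big\}.
\]
The choice $z=w$ shows that $v\ge0$ and $v^2\ge b^2U$.

\emph{Step 1: $v$ is small on $\cX$.} If $v(w)>\theta\ge0$, then some $z$ satisfies
\[
 b^2\log|F(z)|^2>(\theta+|z-w|)^2\ge\theta^2+|z-w|^2 .
\]
Together with \eqref{eq:point}, this gives
\begin{equation}\label{eq:vQ}
 v(w)>\theta\ge0\quad\Longrightarrow\quad Q(w)>e^{\theta^2/b^2}.
\end{equation}
By \eqref{eq:Qnull}, $Q$ is finite somewhere, and hence so is $v$. As a supremum of
$1$-Lipschitz functions, $v$ is then finite everywhere and $1$-Lipschitz on
$\C^m=\R^{2m}$. For $x\in\cX$, Markov's inequality with \eqref{eq:Qnull} and
\eqref{eq:vQ} gives $\PP(v(Ax+V)>\theta)\le e^{-\theta^2/b^2}$. Integrating over
$\theta\ge0$, we obtain
\begin{equation}\label{eq:vnull}
 \EE v(Ax+V)\le\tfrac{\sqrt\pi}{2}\,b\le b .
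\end{equation}

\emph{Step 2: $v$ is large on $\cX'$.} Let $x'\in\cX'$. For each $z\in\C^m$, the
function $\zeta\mapsto U(Ax'+\zeta z)$ is subharmonic on $\C$. Hence
\[
 \frac1{2\pi}\int_0^{2\pi}U(Ax'+e^{\ii\theta}z)\,d\theta\ge U(Ax').
\]
The law of $V$ is invariant under multiplication by $e^{\ii\theta}$, and $U\ge-1$. So
Tonelli's theorem and \eqref{eq:dual} give
\begin{equation}\label{eq:sub}
 \EE U(Ax'+V)\ge U(Ax')\ge\log I_\tau=\Delta_\tau^2/\tau^2 .
\end{equation}
Thus $\EE v(Ax'+V)^2\ge(b\Delta_\tau/\tau)^2$. By \eqref{eq:conc} in $\R^{2m}$, the
nonnegative variable $v(Ax'+V)$ has variance at most $\sigma^2$. It follows that
\begin{equation}\label{eq:valt}
 \EE v(Ax'+V)\ge b\Delta_\tau/\tau-\sigma=g+b .
\end{equation}

\emph{Step 3: returning to real measurements.} Define
\begin{equation}\label{eq:hdef}
 h(y)=\EE v(y+\ii\sigma G')-b,\qquad y\in\R^m .
\end{equation}
This function is $1$-Lipschitz, and \eqref{eq:vnull} and \eqref{eq:valt} give
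\eqref{eq:h}.

It remains to prove the upper bound. Clearly $W_\sigma\le d$. Let $\tilde h$ be
$1$-Lipschitz, with $\EE\tilde h(Ax+E)\le0$ on $\cX$ and $\EE\tilde h(Ax'+E)\ge a>0$ on
$\cX'$. Let $\nu,\mu$ be as in Definition \ref{def:delta}, at noise level $\sigma$.
For $\lambda>0$, Jensen's inequality, the Cauchy--Schwarz inequality and
\eqref{eq:conc} give
\[
 e^{2\lambda a}\le\Big(\int e^{\lambda\tilde h}q_\mu\Big)^2
 \le\int e^{2\lambda\tilde h}q_\nu\int\frac{q_\mu^2}{q_\nu}
 \le e^{2\lambda^2\sigma^2}\int\frac{q_\mu^2}{q_\nu}.
\]
With $\lambda=a/(2\sigma^2)$ we get $\log I_\sigma\ge a^2/(2\sigma^2)$, that is,
$a\le\sqrt2\Delta_\sigma$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:forward} and \ref{thm:converse}}

\begin{proof}[Proof of Theorem \ref{thm:forward}]
Let $\nu,\mu$ be as in Definition \ref{def:delta}, at noise level $\sigma$, and let
$J=\int q_\mu^2/q_\nu$. By \eqref{eq:acc} and the Cauchy--Schwarz inequality,
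\[
 p^2\le\Big(\int_Hq_\mu\Big)^2\le J\int_Hq_\nu,\qquad
 p-\int_Hq_\nu\le\frac12\int|q_\mu-q_\nu|\le\frac12\sqrt{J-1}.
\]
Since $\int_Hq_\nu\le\sup_{x\in\cX}\PP(Ax+E\in H)$, part (i) follows by taking the
infimum of $J$.

For (ii), the set $H$ is nonempty, and $D(y)=\dist(y,H)$ is $1$-Lipschitz. For
$x'\in\cX'$, the variable $D(Ax'+E)$ vanishes with probability at least $p$. The tail
bound in \eqref{eq:conc}, applied to $-D$, therefore gives $\EE D(Ax'+E)\le r_p$.
Using $-D$ in the definition of the margin, and then \eqref{eq:key}, we get
\[
 \inf_{x\in\cX}\EE D(Ax+E)\le W_\sigma+r_p<\delta+r_p .
\]
Choose $x\in\cX$ with $\EE D(Ax+E)<\delta+r_p$. By \eqref{eq:conc}, we have
$D(Ax+E)<\eps$ with probability at least $1-\alpha$. This proves (ii).

If also $\|\Psi(Ax+E)-x\|\le\eta$, then the vector $e$ from (ii) satisfies
\[
 \|\Psi(Ax+E+e)-\Psi(Ax+E)\|\ge\rho-2\eta>0 .
\]
In particular $e\ne0$, and (iii) follows.
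\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
For (i), take $h$ from \eqref{eq:h} and define
\[
 \chi=\min\{1,(h-r_\alpha-\eps)_+/w\},\qquad\Psi=(1-\chi)\Phi+\chi\Phi' .
\]
Let $x\in\cX$. By \eqref{eq:conc}, $h(Ax+E)\le r_\alpha$ with probability at least
$1-\alpha$, and then $\chi=0$ on the ball of radius $\eps$ about $Ax+E$. Let
$x'\in\cX'$. With probability at least $1-\alpha$ we have $h(Ax'+E)\ge g-r_\alpha$. On
the ball of radius $\eps'$ about $Ax'+E$ we then have
$h\ge g-r_\alpha-\eps'\ge r_\alpha+\eps+w$, so $\chi=1$ there. The Lipschitz bound
follows from $L(\chi)\le1/w$ and the identity
\begin{align*}
 \Psi(y)-\Psi(z)={}&(1-\chi(y))(\Phi(y)-\Phi(z))+\chi(y)(\Phi'(y)-\Phi'(z))\\
 &+(\chi(y)-\chi(z))(\Phi'(z)-\Phi(z)).
\end{align*}

For (ii), we keep the notation of the proof of Theorem \ref{thm:key}. Choose
$B\ge e$ so large that
\begin{equation}\label{eq:B}
 \EE(\xi^2/b^2-\log B)_+\le\kappa/2
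\end{equation}
for every random variable $\xi\ge0$ that satisfies
$\PP(\xi>b+2\sigma+u)\le e^{-u^2/(2\sigma^2)}$ for all $u\ge0$. By scaling, $B$
depends only on $\kappa$ and $\tau/\sigma$. Put $\varphi=\min\{Q,B\}$. By
\eqref{eq:Qnull}, $\EE\varphi(Ax+V)\le1$ for $x\in\cX$.

Let $x'\in\cX'$. Suppose first that $\EE v(Ax'+V)\ge b+2\sigma$. By Chebyshev's
inequality, $v(Ax'+V)>b$ with probability at least $3/4$. So \eqref{eq:vQ} gives
$\EE\varphi(Ax'+V)\ge3e/4\ge1+\kappa/2$. Suppose instead that
$\EE v(Ax'+V)<b+2\sigma$. Then \eqref{eq:B} applies to $\xi=v(Ax'+V)$, by
\eqref{eq:conc}. From \eqref{eq:point} we have $Q\ge|F|^2\ge1+U$, and also
$B\ge1+\log B$. Hence
\[
 \varphi\ge1+\min\{U,\log B\}\ge1+U-(v^2/b^2-\log B)_+ .
\]
By \eqref{eq:sub} and \eqref{eq:B}, we again obtain $\EE\varphi(Ax'+V)\ge1+\kappa/2$.
Thus (ii) holds with $\chi(y)=B^{-1}\EE\varphi(y+\ii\sigma G')$ and $c=\kappa/(2B)$.

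For (iii), translate the measurements so that $Ax=0$. The function $f$ of Lemma
\ref{lem:dual} and its transform are
\[
 f(y)=I_\tau^{-1/2}\sum_j\mu_je^{(\langle t_j,y\rangle-|t_j|^2/2)/\tau^2},\qquad
 F(z)=I_\tau^{-1/2}\sum_j\mu_je^{t_j\cdot z/\tau^2},
\]
where $t\cdot z=\sum_it_iz_i$. For real vectors $s,t$ we have
$\EE e^{s\cdot Z+t\cdot\bar Z}=e^{\langle s,t\rangle}$ and
$\EE e^{\ii\langle t,G'\rangle}=e^{-|t|^2/2}$. Expanding $|F|^2$ therefore gives
$\EE Q(y+\ii\sigma G')=R(y)$. The first claim now follows from \eqref{eq:Qnull} and
Markov's inequality. Next, \eqref{eq:vQ} implies $Q\ge e^{v^2/b^2}-1$. By Jensen's
inequality and \eqref{eq:hdef},
\[
 R(y)\ge\exp\big((h(y)+b)^2/b^2\big)-1 .
\]
With probability at least $1-\alpha$ we have
$h(Ax_j'+E)\ge g-r_\alpha\ge b\sqrt{\log(1+1/\alpha)}$, and then
$R(Ax_j'+E)\ge1/\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:class}}

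\begin{proof}[Proof of Theorem \ref{thm:class}]
For (i), use $h=\Psi_i/L$ in the definition of the margin. By \eqref{eq:key},
\[
 \inf_{\cX'}x_i'-\sup_{\cX}x_i-2\eta\le LW_\sigma\le\sqrt2L\Delta_\sigma .
\]

For (ii), we construct each coordinate of $\Psi$ separately. Fix $i$, and put
\[
 L_1=2\sqrt2L,\qquad\eta_1=2\eta+\tfrac72L\sigma,\qquad\ell=3L_1\sigma .
\]
Choose an integer $n_0$ with $n_0\ell>\sup_{x\in\cM_1}|x_i|$. The indices $j,k,n$
below are integers in $[-n_0,n_0]$. Let
\[
 \cX_j=\{x\in\cM_1:x_i\le j\ell\},\qquad\cX'_k=\{x\in\cM_1:x_i\ge k\ell\}.
\]
We claim that for $j<k$ there is an $L_1$-Lipschitz function $h_{jk}$ such that
\begin{equation}\label{eq:hjk}
\begin{aligned}
 \EE h_{jk}(Ax+E)&\le j\ell+\eta_1-(k-j)\ell/2&&(x\in\cX_j),\\
 \EE h_{jk}(Ax+E)&\ge k\ell-\eta_1+(k-j)\ell/2&&(x\in\cX_k').
\end{aligned}
\end{equation}
If one of the families is empty, a constant function will do. Otherwise apply
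Theorem \ref{thm:key} to $(\cX_j,\cX_k')$ with $\tau=2\sigma$. By \eqref{eq:C},
\[
 L_1g=2L\Delta_{2\sigma}-(4+2\sqrt2)L\sigma\ge2(k-j)\ell-4\eta-7L\sigma
 =2(k-j)\ell-2\eta_1 .
\]
The last expression is the difference of the right sides in \eqref{eq:hjk}. So
$L_1h$ plus a suitable constant satisfies \eqref{eq:hjk}.

Set $h_{kk}\equiv k\ell$, and define the $L_1$-Lipschitz function
\[
 \Psi_i=\max_k\ \min_{j\le k}\ h_{jk}.
\]
Let $x\in\cM_1$, and choose $n<n_0$ with $n\ell\le x_i<(n+1)\ell$. Then $x$ belongs
to both $\cX_n'$ and $\cX_{n+1}$. From the definition of $\Psi_i$,
\[
 \min\Big\{n\ell,\ \min_{j<n}h_{jn}\Big\}\le\Psi_i\le
 \max\Big\{(n+1)\ell,\ \max_{k>n+1}h_{n+1,k}\Big\}.
\]
By \eqref{eq:hjk}, \eqref{eq:conc} and a union bound, we have for $u\ge0$
\begin{align*}
 \PP\big(|\Psi_i(Ax+E)-x_i|>\ell+\eta_1+u\big)
 &\le2\sum_{s=1}^\infty\exp\Big(-\frac{(u+s\ell/2)^2}{2L_1^2\sigma^2}\Big)\\
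 &\le2e^{-u^2/(2L_1^2\sigma^2)}\sum_{s=1}^\infty e^{-9s^2/8}
 \le e^{-u^2/(2L_1^2\sigma^2)}.
\end{align*}
Integrating over $u$ gives
\[
 \EE|\Psi_i(Ax+E)-x_i|\le\ell+\eta_1+\sqrt{\pi/2}\,L_1\sigma\le2\eta+16L\sigma .
\]
Finally, $L(\Psi)\le L_1\le3L$ for the $\ell^\infty$-norm.
\end{proof}

\subsection{Proofs of Proposition \ref{prop:far} and Theorem \ref{thm:sharp}}

\begin{proof}[Proof of Proposition \ref{prop:far}]
Let $T,T'$ be independent copies of $A(X'-x)$, where $X'\sim\mu$. By \eqref{eq:gram},
$I_\sigma$ is the infimum over $\mu$ of $\EE\exp(\langle T,T'\rangle/\sigma^2)$. Every
moment $\EE\langle T,T'\rangle^n=|\EE T^{\otimes n}|^2$ is nonnegative, and
\[
 \EE\langle T,T'\rangle^2=\operatorname{tr}\big((\EE TT^{\top})^2\big)
 \ge(\EE|T|^2)^2/m\ge d^4/m .
\]
This proves the first bound in (i). For the second, keep only the diagonal terms in
\eqref{eq:qp} and use $\sum_j\mu_j^2\ge1/K$. For (ii), let $T$ be uniform on the
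cube. Then $I_\sigma\le\cosh^m(d^2/(m\sigma^2))\le\exp(d^4/(2m\sigma^4))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
By scaling we may take $\sigma=1$. All quantities depend on the families only through
their measurements, so we specify those. Put $\beta_K=\sqrt{2\log K}$. We use the
standard fact that the maximum $G_*$ of $K$ independent standard Gaussians satisfies
$(1-o(1))\beta_K\le\EE G_*\le\beta_K$. Let
$\mathcal T_a=\{ae_1,\dots,ae_K\}\subset\R^K$, where $e_1,\dots,e_K$ is the standard
basis and $a=\lambda\beta_K$, with $\lambda>0$ fixed and $K\to\infty$.

Consider the pair $(\{0\},\mathcal T_a)$. By Proposition \ref{prop:far}(i) at noise
level $\tau$,
\begin{equation}\label{eq:spike}
 \Delta_\tau^2\ge(\lambda^2-\tau^2/2)\beta_K^2 .
\end{equation}
At noise level $1$, the likelihood ratio of the uniform mixture over $\mathcal T_a$
with respect to pure noise is $\Lambda(y)=K^{-1}\sum_je^{ay_j-a^2/2}$. The von
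Bahr--Esseen inequality \cite{vBE} states that
$\EE|\sum_j\xi_j|^s\le2\sum_j\EE|\xi_j|^s$ for independent centred $\xi_j$ and
$1\le s\le2$. Since $\EE|e^{aG_1-a^2/2}-1|^s\le2e^{s(s-1)a^2/2}$, it gives
\[
 \EE|\Lambda(G)-1|^s\le4K^{(s-1)(s\lambda^2-1)} .
\]
Taking $s>1$ close to $1$, we conclude that
\begin{equation}\label{eq:tv}
 \EE|\Lambda(G)-1|\to0\qquad\text{if }\lambda<1 .
\end{equation}
Part (i) follows from \eqref{eq:spike} and \eqref{eq:tv} with
$\tau/\sqrt2<\lambda<1$.

For (ii), first let $\lambda<1$. If the margin exceeded $4$, then by \eqref{eq:conc}
and Chebyshev's inequality some set $\{h>\EE h(G)+2\}$ would have probability at most
$1/4$ under pure noise and at least $3/4$ under each shift in $\mathcal T_a$. For
large $K$ this contradicts \eqref{eq:tv}, so the margin is eventually at most $4$. The
margin is a $1$-Lipschitz function of $a$. Hence, for $\lambda>1$, comparison with
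values just below $1$ gives $W_1\le(\lambda-1+o(1))\beta_K$. Now take
$\lambda=\tau^2/2>1$. By \eqref{eq:spike}, $\Delta_\tau\to\infty$ and
\[
 \limsup\frac{W_1}{\Delta_\tau}\le\frac{\lambda-1}{\sqrt{\lambda^2-\lambda}}
 =\sqrt{1-\frac2{\tau^2}} .
\]
The matching lower limit follows from \eqref{eq:key}.

For (iii), divide $K^4$ coordinates into $K$ blocks of size $K^3$. Let $\mathcal T$
consist of the vectors with exactly one nonzero entry in each block, equal to
$a=\lambda\beta_K$, where $1<\lambda<\tau$. For the pair $(\{0\},\mathcal T)$, the
uniform measure gives
\[
 I_\tau\le\Big(1+\frac{e^{a^2/\tau^2}-1}{K^3}\Big)^K
 \le\exp\big(K^{2\lambda^2/\tau^2-2}\big)\to1 .
\]
The function $h(y)=\max_jy_j$ is $1$-Lipschitz. Its mean is at most
$\beta_{K^4}=2\beta_K$ under pure noise, and at least $a+\EE G_*$ under each shift in
$\mathcal T$. So $W_1\ge(\lambda-1-o(1))\beta_K\to\infty$.

For (iv), consider the reversed pair $(\mathcal T_a,\{0\})$ with $a=2\beta_K$. The
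function $h(y)=-\max_jy_j$ gives $W_1\ge a-\beta_K=\beta_K$. Keeping only the largest
term of $\Lambda$, we get
\[
 I_1\le\EE\big[1/\Lambda(G)\big]\le Ke^{a^2/2}\,\EE e^{-aG_*}
 =e^{5\beta_K^2/2}\,\EE e^{-aG_*}.
\]
Fix $0<\theta<1$. Since $G_*\ge G_1$, the Cauchy--Schwarz inequality gives
\[
 \EE e^{-aG_*}\le e^{-2\theta\beta_K^2}+e^{a^2}\,\PP(G_*<\theta\beta_K)^{1/2}.
\]
Here $e^{a^2}=K^8$, while
\[
 \PP(G_*<\theta\beta_K)\le\exp\big(-K\,\PP(G_1\ge\theta\beta_K)\big)
 =\exp\big(-K^{1-\theta^2-o(1)}\big)
\]
decays faster than every power of $K$. Thus
$\Delta_1^2\le(5/2-2\theta)\beta_K^2+o(1)$. Letting $\theta\to1$ gives
$\Delta_1\le(1+o(1))\beta_K/\sqrt2$. Hence $\liminf W_1/\Delta_1\ge\sqrt2$, and
\eqref{eq:key} gives the reverse inequality.
\end{proof}

\section{Conclusions and prospects}

\subsection{Assessing a reconstruction task}

Under Gaussian noise, it is not enough to check each relevant detail against the
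kernel of the forward operator. The details have to be considered together, and the
collective distance does this with an optimal loss of $\sqrt2$ in the noise level.
For one image and a finite list of details, the check is the convex quadratic program
\eqref{eq:qp}. A small value at level $\sigma$ certifies that every method which
recovers the details hallucinates. A large value at level $2\sigma$ yields, through
the minimizer, an explicit rule that prevents this.

\subsection{Open problems}

Our results concern Gaussian noise and Euclidean perturbations. The converse relies
on the complex structure available for Gaussian noise, and we do not know its
analogue for Poisson data. Theorem \ref{thm:class} treats pixelwise error, and a
corresponding construction for other image norms remains to be found. Finally, the
energy has no closed form when both families are large, and we make no claim that
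it can be computed efficiently for exponentially large families.

\end{document}
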